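# Cross-Covariance Graphs Make Deep Graph Neural Networks Learnable When the Graph Is Unknown

Claude

*Autonomous unpublished manuscript*

## Abstract

Khalafi, Sihag and Ribeiro proposed running a graph neural network (GNN) on the cross-covariance of its inputs and outputs, because this choice maximizes a lower bound on the alignment of the neural tangent kernel (NTK). We prove that cross-covariance leads to learning at every depth, with a number of samples that is optimal in the number of nodes $n$. Suppose that the labels come from a tanh GNN of any fixed depth, with generic filter taps, on an unknown graph. On every undirected graph with bounded weighted degrees, a two-layer edge-varying GNN on the cross-covariance graph, trained in the NTK regime, reaches any fixed test error from $O(\log n)$ samples. On diffuse signed graphs, such as Wigner matrices, the hidden graph is a function of the cross-covariance and the output covariance, and $O(n)$ samples suffice. No learner improves on either order. In both settings, an NTK whose graph is chosen without the labels needs $n^{k}$ samples, where $k\to\infty$ as the target error tends to zero.

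## 1 Introduction

A GNN needs a graph, and many multivariate datasets come without one. The graph shift operator (GSO) must then be built from the data, often as the covariance matrix of the inputs (Sihag et al., 2022).

**Alignment and cross-covariance.** Khalafi et al. (2023) approached this choice through the NTK (Jacot et al., 2018). For graph filters and two-layer GNNs, they showed that a lower bound on the alignment between the kernel and the labels is maximized by a GSO derived from the cross-covariance. They also observed smaller test errors with this choice. Their analysis leaves open whether the resulting network can learn a nonlinear target, how many samples it needs, and whether a better use of the data exists.

**Learning with a hidden graph.** We study these questions when the labels are produced by a deep GNN whose graph and filter taps are both unknown. The cross-covariance then mixes the contributions of all short paths in the graph. They pass through nonlinearities, have both signs, and may cancel. Earlier guarantees for learning GNNs assume that the graph is given, and covariance-based guarantees for inferring the graph assume linear filters (see Appendix A). To our knowledge, the results below are the first sample-optimal guarantees for deep GNNs on unknown graphs.

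**Contributions.**

- **Every graph with bounded weighted degrees.** Maximizing alignment over sparse graphs and then running gradient descent in the NTK regime gives excess risk $\varepsilon$ from $O_\varepsilon(\log n)$ samples, in time $O_\varepsilon(n^2\log n)$ (Theorem 1). The graph is worst-case, and only the finitely many shared taps are perturbed. For bounded degree and finitely many edge weights, the exact GSO is an entrywise function of the sample cross-covariance (Theorem 2).
- **Diffuse signed graphs.** Here a node may depend on all others, and no entry stands out. Two covariance matrices still recover the GSO from $O_\varepsilon(n)$ samples. We also give the exact error of the best graph filter of the cross-covariance alone (Theorem 3).
- **Lower bounds.** The orders $\log n$ and $n$ are optimal among all learners. No fixed polynomial sample size achieves all accuracies for an NTK on a graph computed from the inputs alone (Theorem 4).

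All proofs are in Appendix C.

## 2 Alignment and the Cross-Covariance Graph

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm.

**Definition 1 (GNN).** Fix a depth $L\ge2$, a number of taps $K\ge2$, and the hidden widths. The input and the output have one channel each. For a GSO $S\in\mathbb R^{n\times n}$, set $q^0_1=x$ and
$$
u^\ell_a=\sum_b H^\ell_{ab}(S)\,q^{\ell-1}_b,\qquad q^\ell_a=\tanh(u^\ell_a),\qquad f_{S,h}(x)=u^L_1. \tag{1}
$$
Each $H^\ell_{ab}$ is a polynomial of degree at most $K-1$. The vector $h$ of all their coefficients lies in a fixed cube $\mathcal H=[-B,B]^{\dim h}$. We put $D=L(K-1)$.

The learner knows the architecture but neither $S$ nor $h$. It receives $M$ independent pairs $(x_m,y_m)$ with
$$
y=f_{S,h}(x)+\xi,\qquad \xi\sim\mathcal N(0,\nu^2I),
$$
where $\xi$ is independent of $x$ and $\nu>0$ is fixed. The excess risk of a predictor $\hat f$ is
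$$
\mathcal R(\hat f)=\tfrac1n\,\mathbb E_x|\hat f(x)-f_{S,h}(x)|^2 .
$$

Inputs are centered. Their covariance $\Sigma$ involves no labels and is taken as known. With $z=\Sigma^{-1}x$, define
$$
C_{XY}=\mathbb E[yz^{\sf T}],\qquad C_{YY}=\mathbb E[yy^{\sf T}],
$$
and let $\hat C_{XY},\hat C_{YY}$ be the sample averages. For white inputs, $C_{XY}$ is the ordinary cross-covariance.

The *alignment* of a model is $\mathcal A=\tilde y^{\sf T}JJ^{\sf T}\tilde y$, where $\tilde y$ stacks the labels and $J$ is the Jacobian of the stacked predictions with respect to the parameters. Consider the filter $x\mapsto(A\odot W)z$, with a $0/1$ adjacency matrix $A$ and trainable edge weights $W$. The $(i,j)$ coordinate of $J^{\sf T}\tilde y$ is $MA_{ij}(\hat C_{XY})_{ij}$, so
$$
\mathcal A=M^2\sum_{i,j}A_{ij}(\hat C_{XY})_{ij}^2 .
$$
The following graph therefore maximizes alignment exactly among graphs of out-degree at most $N$.

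**Definition 2 (Cross-covariance graph).** The cross-covariance graph of degree $N$ joins each node $i$ to the $\min(N,n)$ nodes $j$ for which $|(\hat C_{XY})_{ij}|$ is largest.

## 3 Cross-Covariance Suffices to Learn Deep GNNs

A node with $d$ neighbors is usually normalized to have edge weights of size $1/d$ or, for signed weights, of size $1/\sqrt d$. We treat these two cases in turn.

### 3.1 Learning on Summable Graphs

We call $S$ *summable* if $\max_i\sum_j|S_{ij}|\le1$. Any other constant bound can be absorbed into $B$. Every weighted graph becomes summable under mean aggregation, or after division by its largest weighted degree. The number of neighbors is unrestricted.

**Assumption 1.** For a constant $\kappa$, the following hold.

(a) The input lies in $[-1,1]^n$, $\Sigma\succeq I/\kappa$, and every $C^1$ function $g$ on the cube satisfies
$$
\mathbb E\,e^{g(x)-\mathbb Eg(x)}\le\exp\Big(\kappa\sum_j\|\partial_jg\|_\infty^2\Big). \tag{2}
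$$

(b) $S$ is summable. Either $S$ is symmetric, or $S$ is entrywise nonnegative and the coordinates of $x$ are independent.

(c) After $S$ and the input law are fixed, $h$ is drawn from a density on $\mathcal H$ bounded by $\kappa$.

Part (a) holds for independent coordinates with variances bounded below, and it allows weak dependence. Part (c) covers arbitrary taps with a uniform perturbation of fixed size. Unless stated otherwise, constants $C,c,\rho>0$ depend only on the architecture, $B$, $\nu$ and $\kappa$.

**The learner.** Build the cross-covariance graph of degree $N$ from $M_1$ samples. Let $U_i$ be the set of nodes reachable from $i$ in at most $D$ steps in this graph. Form the two-layer GNN
$$
\hat f_i(x)=\frac1{\sqrt F}\sum_{b=1}^F a_{ib}\tanh\Big(s\,\omega^b_{i0}+s\sum_{j\in U_i}\omega^b_{ij}x_j\Big), \tag{3}
$$
whose filters are edge-varying in the sense of Isufi et al. (2022). The $\omega$'s are independent standard Gaussians and stay fixed, so the NTK is constant. Starting from $a=0$, run one pass of stochastic gradient descent on $\frac12|\hat f(x)-y|^2$ over $T$ fresh samples, with step size $T^{-1/2}$. Return the average iterate.

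Call a pair of nodes $(i,j)$ *$\tau$-visible* if $|(S^k)_{ij}|\ge\tau$ for some $0\le k\le D$. Call a function on a cube *regular* if it extends holomorphically, with modulus at most $C$, to the complex points within sup-distance $\rho$ of the cube. The next three lemmas hold under Assumption 1, for $\tau,\delta,\varepsilon\in(0,1/2]$.

**Lemma 1 (Locality).** *Let $V_i$ be the set of nodes reachable from $i$ in at most $D$ steps along $\tau$-visible pairs. For every $h$, there is a regular function $g_i$ of $x_{V_i}$ with $\mathbb E(f_{S,h}(x)_i-g_i(x))^2\le C\tau$.*

The main point is that the cross-covariance rarely misses a visible pair, however the rest of the graph is arranged.

**Lemma 2 (Paths rarely cancel).** *If $(i,j)$ is $\tau$-visible, then*
$$
\mathbb P_h\big(|(C_{XY})_{ij}|<\delta^{\,C\log(1/\tau)}\big)\le\delta .
$$

Regular functions are in turn easy for the NTK of (3).

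**Lemma 3 (Representation).** *Let $g$ be a regular function of fewer than $m$ variables, and let $s=\varepsilon^{C}/\sqrt m$. There is a function $v$ of a standard Gaussian vector $\omega$ such that $\mathbb Ev(\omega)^2\le(m/\varepsilon)^{C\log(1/\varepsilon)}$ and, everywhere on the cube,*
$$
\big|\mathbb E_\omega\big[v(\omega)\tanh(s\langle\omega,(1,x)\rangle)\big]-g(x)\big|\le\varepsilon .
$$

**Theorem 1 (Learning on every summable graph).** *Let $n\ge2$, $\varepsilon\in(0,1/2]$ and $\Lambda=\exp(C\log^3(1/\varepsilon))$. The parameters of the learner can be chosen from $n$, $\varepsilon$ and the constants alone, so that under Assumption 1*
$$
\mathbb E\,\mathcal R(\hat f)\le\varepsilon\qquad\text{with}\qquad M_1+T\le\Lambda\log n .
$$
*The expectation is over $h$, the samples and the initialization. Given $\Sigma^{-1}$, the running time is $O(\Lambda n^2\log n)$.*

For discrete graphs, the GSO itself can be read off. The next result covers the adjacency matrix, the Laplacian and their normalized versions on all unweighted graphs of bounded degree.

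**Theorem 2 (Exact recovery).** *Fix an integer $\Delta$ and a finite set $\mathcal W\subset\mathbb R$. Let the input coordinates be i.i.d. from a fixed centered, nondegenerate law on $[-1,1]$. For almost every $h$, there are a step function $\chi:\mathbb R\to\mathcal W$ and a constant $\alpha$ with the following property. For every $n\geq 2$ and every $S\in\mathcal W^{n\times n}$ with at most $\Delta$ nonzero entries per row, if $M\ge\alpha\log n$, then with probability at least $1-1/n$,*
$$
S_{ij}=\chi\big((\hat C_{XY})_{ij}\big)\quad\text{for all }i,j .
$$

### 3.2 Learning on Diffuse Graphs

When edge weights are small and signed, no bounded set of coordinates predicts a node. The information lies instead in the eigenvectors of the covariances. In this subsection, $x\sim\mathcal N(0,I)$.

**Definition 3 (Diffuse graphs).** Let $\mu$ be an atomless probability measure on $[-1,1]$. A sequence of symmetric matrices $S=S_n$ with $\|S\|\le1$ is *diffuse with spectrum $\mu$* if, for every fixed $k$,
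$$
\max_{i,j}\Big|(S^k)_{ij}-\delta_{ij}\int\lambda^k\,d\mu\Big|\to0 .
$$

This condition is deterministic. After scaling, it holds almost surely for Wigner matrices, centered dense Erdős–Rényi graphs, full-rank Wishart matrices, and rotationally invariant matrices with a bounded, atomless limiting spectrum. For the first three it follows from the local laws (Knowles and Yin, 2017). We write $A\approx A'$ if $\|A-A'\|_F=o(\sqrt n)$.

**Lemma 4 (Covariances are graph filters).** *For every $h$, there are polynomials $P,Q$, determined by $h$ and $\mu$, such that $C_{XY}\approx P(S)$ and $C_{YY}\approx Q(S)$ for every diffuse sequence with spectrum $\mu$.*

The polynomial $P$ may send different graph frequencies to the same value, and then $C_{XY}$ merges their eigenspaces. The output covariance separates them.

**Lemma 5 (Two covariances separate frequencies).** *For almost every $h$, $\mu$-almost every $\lambda$ is the only point of $[-1,1]$ at which $(P,Q)$ takes the value $(P(\lambda),Q(\lambda))$.*

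Let $[A]_b$ be the symmetric part of $A$ with its eigenvalues clipped to $[-b,b]$. The map $f_{S,h}$ is odd and $C$-Lipschitz, so the Gaussian Poincaré inequality gives a known constant $b$ that bounds $\|C_{XY}\|$ and $\|C_{YY}\|$. For a bivariate polynomial $\chi$, with the factors of each monomial in a fixed order, put
$$
\hat S=\Big[\chi\big([\hat C_{XY}]_b,\,[\hat C_{YY}]_b\big)\Big]_1. \tag{4}
$$

**Theorem 3 (Recovery of diffuse graphs).** *Fix $\mu$. For almost every $h$ and every $\varepsilon>0$, there are a polynomial $\chi$ and a constant $\alpha$ such that, for every diffuse sequence with spectrum $\mu$ and $M\ge\alpha n$,*
$$
\limsup_{n\to\infty}\ \tfrac1n\,\mathbb E\|\hat S-S\|_F^2\le\varepsilon .
$$
*Moreover, for every $h$, the best univariate polynomial in the cross-covariance alone has error*
$$
\inf_{\chi}\lim_{n\to\infty}\tfrac1n\|\chi(C_{XY})-S\|_F^2=\mathbb E_{\lambda\sim\mu}\operatorname{Var}\big(\lambda\mid P(\lambda)\big).
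$$

Thus graph filters on $C_{XY}$ can reproduce the true shift exactly when $P$ is injective outside a $\mu$-null set. This can fail on an open set of taps. For example, when $L=K=2$ and $\mu$ is a semicircle law, $P$ is a parabola whose vertex may lie inside the spectrum.

The function $\chi$ in Theorems 2 and 3 depends on the unknown taps, but it can be found by a search whose size does not grow with $n$. Consider the grid $\{j/r:|j|\le r^2\}$.

- For Theorem 2, try all $\mathcal W$-valued functions that are constant on its cells. Discard graphs with more than $\Delta$ nonzero entries in a row.
- For Theorem 3, try all polynomials of degree at most $r$ with coefficients in the grid.

Combine each resulting graph with every tap vector in $\mathcal H$ on the grid. Keep the GNN with the smallest loss on fresh samples.

**Corollary 1 (Learning with the original architecture).** *In the setting of Theorem 2 or Theorem 3, fix almost any $h$, any $\varepsilon>0$, and a sufficiently large $r$, independent of $n$. For large $n$, this procedure returns a GNN of the form (1) with $\mathcal R\le\varepsilon$ with probability at least $0.9$. It runs in polynomial time and uses $O(\log n)$ or $O(n)$ samples, respectively.*

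## 4 Optimality and Comparison with Input-Only Graphs

A *label-free kernel method* returns
$$
\hat f(x)=\sum_{m\le M}\Theta(x,x_m)\beta_m .
$$
The vectors $\beta_m\in\mathbb R^n$ may depend on the data in any way. The $n\times n$ kernel $\Theta$ may depend on the inputs and on independent randomness, but not on the labels or on $S$. This includes NTK training from zero output of any GNN, of any depth, on the input covariance or on any other graph computed from the inputs.

**Theorem 4 (Lower bounds).**

*(a) Let $x$ be uniform on $\{\pm1\}^n$, let $h$ satisfy Assumption 1(c), and let $\varepsilon<c$ and $n\ge n_0(\varepsilon)$. A learner with $\mathbb E\mathcal R\le\varepsilon$ on every symmetric summable graph needs $M\ge c\log n$. If it is a label-free kernel method, it needs*
$$
M\ge n^{c\log(1/\varepsilon)} .
$$

*(b) Let $x\sim\mathcal N(0,I)$ and $S=OS_0O^{\sf T}$. Here $O$ is Haar distributed on $SO(n)$, and $S_0$ is diagonal with entries in $[-1,1]$ whose empirical law tends to an atomless $\mu$. For almost every $h$, there are $c_0,c_1,\dots>0$ such that the following holds for large $n$. Every learner with $M\le c_0n$ has $\mathbb E\mathcal R\ge c_0$. For each fixed $k\ge1$, every label-free kernel method with $M\le n^k$ has $\mathbb E\mathcal R\ge c_k$.*

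## References

- Y. Abbahaddou (2026). Which graph shift operator? A spectral answer to an empirical question. arXiv:2602.06557.
- J. Arpe, E. Mossel (2008). Multiple random oracles are better than one. arXiv:0804.3817.
- A. Barvinok (2016). *Combinatorics and Complexity of Partition Functions*. Springer.
- D. Clark (2026). Linear equivalence of nonlinear recurrent neural networks. arXiv:2604.23489.
- A. Damian, J. Lee, M. Soltanolkotabi (2022). Neural networks can learn representations with gradient descent. COLT.
- S. Du et al. (2019). Graph neural tangent kernel. NeurIPS.
- R. Dudeja, Y. Lu, S. Sen (2023). Universality of approximate message passing with semirandom matrices. *Ann. Probab.*
- J. Fan, J. Lv (2008). Sure independence screening for ultrahigh dimensional feature space. *JRSS B*.
- N. Gorini, C. Jones, D. Kunisky, L. Pesenti (2026). Universality of first-order methods on random and deterministic matrices. arXiv:2604.11729.
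- D. Hsu (2025). Dimension lower bounds for linear approaches to function approximation. arXiv:2508.13346.
- H. Hu, Y. Lu (2023). Universality laws for high-dimensional learning with random features. *IEEE Trans. Inf. Theory*.
- E. Isufi, F. Gama, A. Ribeiro (2022). EdgeNets: Edge varying graph neural networks. *IEEE TPAMI*.
- A. Jacot, F. Gabriel, C. Hongler (2018). Neural tangent kernel. NeurIPS.
- S. Janson (1997). *Gaussian Hilbert Spaces*. Cambridge.
- A. Kalai, A. Samorodnitsky, S.-H. Teng (2009). Learning and smoothed analysis. FOCS.
- P. Kamath, O. Montasser, N. Srebro (2020). Approximate is good enough. COLT.
- S. Khalafi, S. Sihag, A. Ribeiro (2023). Neural tangent kernels motivate graph neural networks with cross-covariance graphs. arXiv:2310.10791.
- A. Knowles, J. Yin (2017). Anisotropic local laws for random matrices. *Probab. Theory Relat. Fields*.
- M. Kocaoglu, K. Shanmugam, A. Dimakis, A. Klivans (2014). Sparse polynomial learning and graph sketching. arXiv:1402.3902.
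- B. Levin (1996). *Lectures on Entire Functions*. AMS.
- Q. Li, S. Zou, W. Zhong (2020). Learning graph neural networks with approximate gradient descent. arXiv:2012.03429.
- J. Ma, L. Ping (2017). Orthogonal AMP. *IEEE Access*.
- E. Meckes (2019). *The Random Matrix Theory of the Classical Compact Groups*. Cambridge.
- J. Mingo, R. Speicher (2012). Sharp bounds for sums associated to graphs of matrices. *J. Funct. Anal.*
- D. Nualart, G. Peccati (2005). Central limit theorems for sequences of multiple stochastic integrals. *Ann. Probab.*
- S. Segarra, A. Marques, G. Mateos, A. Ribeiro (2016). Network topology inference from spectral templates. arXiv:1608.03008.
- R. Shafipour, A. Buciulea, S. Segarra, A. Marques, G. Mateos (2026). Directed graph topology inference via graph filter identification. arXiv:2606.27455.
- X. Shen, Y. Hu (2025). Covariance spectrum in nonlinear recurrent neural networks. arXiv:2508.05288.
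- S. Sihag, G. Mateos, C. McMillan, A. Ribeiro (2022). coVariance neural networks. NeurIPS.
- S. Zhang, M. Wang, S. Liu, P.-Y. Chen, J. Xiong (2020). Fast learning of graph neural networks with guaranteed generalizability: One-hidden-layer case. arXiv:2006.14117.
- L. Zhu, D. Davis, D. Drusvyatskiy, M. Fazel (2025). Iteratively reweighted kernel machines efficiently learn sparse functions. arXiv:2505.08277.

# Appendices

## A Additional Literature Review

**Choosing a graph and learning GNNs.** The closest work is Khalafi et al. (2023), from which we take the architecture, the alignment criterion and the idea of using cross-covariance. Abbahaddou (2026) ranks given GSOs by another alignment score. Du et al. (2019), Zhang et al. (2020) and Li et al. (2020) prove learning guarantees when the graph is known. The last two treat one hidden layer.

**Topology inference.** Segarra et al. (2016) and Shafipour et al. (2026) infer a GSO from second moments of linearly filtered signals. Lemma 4 shows that the commutation relation underlying this literature survives any number of nonlinear layers on diffuse graphs. Lemma 5 shows that the nonlinearity also supplies information. For a linear filter, $Q=P^2+\nu^2$, and merged frequencies stay merged.

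**Sparse and smoothed learning.** Selecting variables by correlation is classical (Fan and Lv, 2008). Label-dependent features are known to beat fixed kernels on sparse and low-rank targets (Damian et al., 2022; Zhu et al., 2025). The use of genericity to expose relevant variables comes from work on juntas and sparse polynomials (Arpe and Mossel, 2008; Kalai et al., 2009; Kocaoglu et al., 2014). Those papers vary the input law or perturb each coefficient of the target. In Theorem 1, the input law and all $n^2$ edge weights are fixed, and only a constant number of parameters is random.

**Tools.** Linear equivalents for covariances are known for random features (Hu and Lu, 2023), and have been proposed and derived for random recurrent networks (Shen and Hu, 2025; Clark, 2026). Our proof of Lemma 4 uses the decomposition behind orthogonal approximate message passing (Ma and Ping, 2017). Related limit laws for structured matrices appear in Dudeja et al. (2023) and Gorini et al. (2026). The tensor estimates are in the spirit of Nualart and Peccati (2005) and Mingo and Speicher (2012). The change of variable in Lemma 3 follows the interpolation method of Barvinok (2016). The kernel lower bounds use the dimension argument of Kamath et al. (2020) and Hsu (2025).

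## B Discussion

On summable graphs, the large entries of the cross-covariance locate each node's receptive field. On diffuse graphs, the cross-covariance is a filter of the hidden shift. In both cases, using the labels to build the graph reduces the sample size from an arbitrarily high power of $n$ to the optimal order.

The optimality concerns the dependence on $n$. Theorem 1 is quasi-polynomial in $1/\varepsilon$, its constants grow quickly with depth, and its learner does not share weights across nodes. Corollary 1 restores weight sharing, but uses a finite search with constants that we do not estimate. Graphs of bounded operator norm that are neither summable nor diffuse remain open.

Some condition on the taps is needed for any method based on $C_{XY}$. If $S$ averages within disjoint triples and $x$ is uniform on $\{\pm1\}^n$, a suitable nonzero combination of $\tanh(tSx)$ and $\tanh(2tSx)$ has zero cross-covariance.

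## C Proofs

We abbreviate $f=f_{S,h}$ and $\mathsf C=C_{XY}$.

### C.1 Analytic preliminaries

On the strip $|\operatorname{Im}t|\le1$, the function $\tanh$ is Lipschitz and bounded by $2$. Cauchy's estimate and the partial fraction expansion of $\tanh$ give
$$
\sup_{\mathbb R}|\tanh^{(k)}|\le2\,k!,\qquad |\tanh^{(k)}(0)|\ge k!\,(2/\pi)^{k+1}\quad\text{for odd }k. \tag{5}
$$

**Lemma 6.** *If $S$ is summable, every $f_i$ is a regular function of $(h,x)\in\mathcal H\times[-1,1]^n$, with constants independent of $n$ and $S$. This remains true if real offsets of size $O(1)$ are added to the intermediate signals.*

*Proof.* Multiplication by $S$ does not increase the sup norm. Move $(h,x)$ from a real point by at most $\rho$ in the complex sup norm. By induction over the layers, every preactivation moves by at most $C\rho$, as long as the earlier ones remain in the strip. For a small constant $\rho$, they all remain in it. ∎

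We use Cartan's estimate in the following form (Levin, 1996, Lecture 11, Theorem 4). Suppose that $G$ is holomorphic with $|G|\le1$ on $|t-t_0|\le6r$, and that $|G(t_0)|\ge e^{-A}$ with $A\ge1$. Then, for $\delta\le1/2$, we have $|G|\ge\delta^{CA}$ on $|t-t_0|\le r$, outside discs whose radii sum to at most $\delta r$.

**Lemma 7.** *Let $g$ be regular on $\mathcal H$, with $|g(h_0)|\ge e^{-A}$ for some $h_0\in\mathcal H$ and $A\ge1$. Under Assumption 1(c), $\mathbb P(|g(h)|<\delta^{CA})\le\delta$ for all $\delta\le1/2$.*

*Proof.* Fix $h_1\in\partial\mathcal H$ and put $G(t)=g(h_0+t(h_1-h_0))/C$. This function is holomorphic and bounded by $1$ within distance $6r$ of $[0,1]$, for a constant $r$.

Starting at $t_0=0$, apply Cartan's estimate repeatedly with $\delta=1/8$. We obtain real points $t_{j+1}\in[t_j+r/2,\,t_j+r]$ with $|G(t_j)|\ge e^{-CA}$. After a constant number of steps, the intervals $[t_j,t_j+r]$ cover $[0,1]$. Applying the estimate at each $t_j$ shows that $|G|\ge\delta^{CA}$ on $[0,1]$, outside a set of length $C\delta$.

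In polar coordinates about $h_0$, the radial variable $t$ of a uniform point of $\mathcal H$ has density at most $\dim h$. Hence the probability in question is at most $C\delta$. Replacing $\delta$ by $\delta/C$ finishes the proof. ∎

### C.2 Proof of Lemma 1

Evaluate (1) as a sequence of multiplications by $S$, linear combinations and applications of $\tanh$. Each computational path has at most $D$ multiplications by $S$. Put $\bar S=\sum_{k\le D}|S|^k$, where $|S|$ is taken entrywise. By the chain rule, every intermediate signal $u$ satisfies
$$
|\partial u_i/\partial x_j|\le C\bar S_{ij}.
$$

*Symmetric case.* Write $S=S'+S''$, where $S'$ keeps the entries of modulus at least $\tau$. Each row of $S''$ has squared Euclidean norm at most $\tau$, and $\|\bar S\|\le D+1$. Inequality (2) implies $\operatorname{Var}g\le2\kappa\sum_j\|\partial_jg\|_\infty^2$. Therefore
$$
\operatorname{Var}\big((S''u)_i\big)\le C\tau
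$$
for every node $i$ and every intermediate signal $u$.

Define a new network by replacing each step $u\mapsto Su$ with $\tilde u\mapsto S'\tilde u+\mathbb E[S''u]$. By induction over the steps, $\max_i\|u_i-\tilde u_i\|_{L^2}\le C\sqrt\tau$. Its output $g_i$ at node $i$ depends only on $x_{V_i}$, and it is regular by Lemma 6.

*Nonnegative case.* Let $g_i$ be obtained by integrating out of $f_i$ the coordinates outside $V_i$. It is regular by Lemma 6. For $j\notin V_i$ we have $\bar S_{ij}\le(D+1)\tau$. The Efron–Stein inequality, applied conditionally on $x_{V_i}$, gives
$$
\mathbb E(f_i-g_i)^2\le C\sum_{j\notin V_i}\bar S_{ij}^2\le C\tau .\qquad∎
$$

### C.3 Proof of Lemma 2

Since $\mathbb Ez_j^2\le\kappa$, Lemma 6 shows that $\mathsf C_{ij}=\mathbb E[f_iz_j]$ is regular in $h$.

Choose $k\le D$ with $|(S^k)_{ij}|\ge\tau$, and write $k=k_1+\dots+k_L$ with $0\le k_\ell\le K-1$. Set $H^\ell_{11}(\lambda)=t\lambda^{k_\ell}$ and let all other filters vanish. Then $f=t^LS^kx+O(t^{L+2})$ in the sup norm. Since $\mathbb E[xz^{\sf T}]=I$,
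$$
\mathsf C_{ij}=t^L(S^k)_{ij}+O(t^{L+2}). \tag{6}
$$
For $t=c\sqrt\tau$, this gives $|\mathsf C_{ij}|\ge c\tau^{1+L/2}$. Apply Lemma 7 with $A=C\log(1/\tau)$. ∎

### C.4 Proof of Lemma 3

*A polynomial approximation.* Let $g_k$ be the homogeneous part of degree $k$ in the Taylor series of $g$ at $0$. By Cauchy's estimate, $|g_k|\le C^{k+1}$ on the cube. By Parseval's identity on a polydisc of radius $\rho/2$, the coefficient vector of $g_k$ also has Euclidean norm at most $C^{k+1}$.

Let $\varphi$ map the unit disc conformally onto the $\rho$-neighborhood of $[0,1]$, with $\varphi(0)=0$ and $\varphi(r)=1$ for a constant $r\in(0,1)$. For $x$ in the cube, $t\mapsto g(\varphi(t)x)$ is holomorphic and bounded by $C$ on the disc. Its Taylor polynomial of degree $d$, evaluated at $r$, is therefore within $Cr^d$ of $g(x)$.

This value equals $\sum_{k\le d}\gamma_kg_k(x)$, where $\gamma_k$ is the degree-$d$ Taylor polynomial of $\varphi^k$ evaluated at $r$. In particular, $|\gamma_k|\le C^{k+1}$. Take $d=\lceil C\log(1/\varepsilon)\rceil$, so that the error is at most $\varepsilon/2$.

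Write $\bar x=(1,x)$, and multiply each term of even degree by the constant coordinate. The approximation becomes $\sum_kP_k(\bar x)$, summed over odd $k\le d+1$. Here $P_k=\sum_{|\beta|=k}p_\beta\bar x^\beta$ is homogeneous, and both its values and its coefficient norm are at most $C^k$.

*Representing the polynomial.* With $\mathrm{He}_\beta$ the multivariate Hermite polynomials, set
$$
v(\omega)=\sum_k\frac1{s^k\tanh^{(k)}(0)}\sum_{|\beta|=k}p_\beta\,\mathrm{He}_\beta(\omega).
$$
Gaussian integration by parts gives
$$
\mathbb E\big[v(\omega)\tanh(s\langle\omega,\bar x\rangle)\big]=\sum_kP_k(\bar x)\,\frac{\mathbb E\tanh^{(k)}(s\langle\omega,\bar x\rangle)}{\tanh^{(k)}(0)} .
$$
By (5), each fraction is $1+O(C^ks\sqrt m)$. The choice $s=\varepsilon^C/\sqrt m$ makes the resulting error at most $\varepsilon/2$. Finally, $\mathbb E\,\mathrm{He}_\beta^2=\beta!\le k!$, so orthogonality and (5) give $\mathbb Ev^2\le(C/s)^{2d+2}$. ∎

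### C.5 Proof of Theorem 1

*The graph.* Take $\tau=\varepsilon$. At most $(D+1)/\varepsilon$ visible pairs start at any one node. Hence at most $(C/\varepsilon)^{D+1}$ visible pairs start in $V_i$. Apply Lemma 2 to each of them with $\delta=\varepsilon^{D+2}$. With probability at least $1-C\varepsilon$, all their entries in $\mathsf C$ have modulus at least
$$
\zeta=\exp(-C\log^2(1/\varepsilon)).
$$

Each coordinate of $y$ is sub-Gaussian with a constant parameter, and by (2) so is each coordinate of $z$. Take $M_1=\lceil C\zeta^{-2}\log(n/\varepsilon)\rceil$. By Bernstein's inequality, all entries of $\mathsf C$ are then estimated within $\zeta/3$ with probability at least $1-\varepsilon$.

Row $j$ of $\mathsf C$ is the coefficient vector of the linear projection of $f_j$ onto $x$. Its squared norm is therefore at most $\kappa\,\mathbb Ef_j^2\le C$. So each row has at most $N=\lceil C\zeta^{-2}\rceil$ entries of modulus at least $\zeta/3$, and only these can be ranked as high as an entry of modulus at least $\zeta$. For each fixed $i$, we conclude that
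$$
\mathbb P(V_i\subseteq U_i)\ge1-C\varepsilon .
$$

*Training.* Condition on $h$, the learned graph and the $\omega$'s. Training decouples over the nodes. At node $i$, the model is $\langle a,\phi(x)\rangle$ with $|\phi|\le1$. Fix a comparator $a^*$, and let $e_t$ and $e_t^*$ be the prediction errors of $a_t$ and $a^*$ on the next sample. With $\eta=T^{-1/2}\le1/2$,
$$
\begin{aligned}
|a_{t+1}-a^*|^2&\le|a_t-a^*|^2-2\eta e_t(e_t-e_t^*)+\eta^2e_t^2\\
&\le|a_t-a^*|^2-\eta(1-\eta)e_t^2+\eta(e_t^*)^2 .
\end{aligned}
$$
Sum over $t$, take expectations and use convexity. The excess risk at node $i$ of the average iterate $\bar a$ satisfies
$$
\mathbb E\,\mathcal R_i(\bar a)\le2\mathcal R_i(a^*)+2(\nu^2+|a^*|^2)/\sqrt T. \tag{7}
$$

If $V_i\not\subseteq U_i$, take $a^*=0$, so that (7) is at most $C$.

Otherwise, apply Lemma 3 to $g_i$, viewed as a function of $x_{U_i}$, with $m=(N+1)^D+1$. It gives $\mathbb Ev^2\le\Lambda_0=\exp(C\log^3(1/\varepsilon))$. Set $a^*_b=v(\omega_i^b)/\sqrt F$. Averaging over the initialization and using Lemma 1,
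$$
\mathbb E|a^*|^2\le\Lambda_0,\qquad \mathbb E\,\mathcal R_i(a^*)\le C\varepsilon+\Lambda_0/F .
$$
With $F=\lceil\Lambda_0/\varepsilon\rceil$ and $T=F^2$, the two cases together give $\mathbb E\mathcal R_i\le C\varepsilon$. Average over $i$ and rescale $\varepsilon$.

Estimating and ranking the entries costs $O(M_1n^2)$, and the remaining steps cost $O(nmFT)$. ∎

### C.6 Proof of Theorem 2

Here constants may also depend on $\Delta$ and $\mathcal W$. The function $h\mapsto\mathsf C_{ij}$ vanishes if $j$ is not reachable from $i$ in at most $D$ steps. Otherwise, it is determined by the restriction of $S$ to the reachable nodes, with $i$ and $j$ marked. As $n,S,i,j$ vary, only finitely many functions occur. They are real analytic by Lemma 6. By (6) with $k=1$, each function determines the corresponding value of $S_{ij}$.

Distinct analytic functions agree only on a null set. So, for almost every $h$, these functions take distinct values, separated by some gap $\gamma>0$. On the interval of radius $\gamma/4$ around each value, let $\chi$ equal the corresponding edge weight. If $M\ge C(1+\gamma^{-2})\log n$, Bernstein's inequality puts all sample entries in the correct intervals with probability at least $1-1/n$. ∎

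### C.7 Proof of Lemma 4

Tensor orders and polynomials are fixed as $n\to\infty$, and implicit constants may depend on them. All limits and approximants constructed below depend only on $h$ and $\mu$. For a random vector $u$, put $\|u\|_n^2=\frac1n\mathbb E|u|^2$.

**Step 1: tensor bounds.** For a tensor $T$ with at least two indices, let $\|T\|_*$ be the largest operator norm among the matrices obtained by splitting its indices into two nonempty groups. A family $a=(a_i)_{i\le n}$ of tensors of a common order $r\ge1$ is also viewed as one tensor of order $r+1$. Note that $\|a_i\|_F\le\|a\|_*$.

Put $(Aa)_i=\sum_jA_{ij}a_j$ and $(a\diamond b)_i=a_i\otimes b_i$. Then
$$
\|Aa\|_*\le\|A\|\|a\|_*,\qquad\|a\diamond b\|_*\le\|a\|_*\|b\|_*,\qquad\Big\|\sum_iv_i\,a_i\otimes b_i\Big\|_*\le\|v\|_\infty\|a\|_*\|b\|_* . \tag{8}
$$
The first bound is immediate. For the others, a splitting turns $a_i$ and $b_i$ into matrices $A_i$ and $B_i$.

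For the second bound, transpose if needed so that $i$ is a row index. By symmetry, assume that $a_i$ has a column index. The squared norm is
$$
\Big\|\sum_iA_i^{\sf T}A_i\otimes B_i^{\sf T}B_i\Big\|\le\max_i\|B_i\|^2\,\Big\|\sum_iA_i^{\sf T}A_i\Big\|\le\|b\|_*^2\|a\|_*^2 .
$$

For the third bound, after possibly exchanging $a$ and $b$, the tensor $a_i$ has a row index and $b_i$ has a column index. The operator Cauchy–Schwarz inequality gives
$$
\Big\|\sum_iv_i(A_i\otimes I)(I\otimes B_i)\Big\|\le\|v\|_\infty\Big\|\sum_iA_iA_i^{\sf T}\Big\|^{1/2}\Big\|\sum_iB_i^{\sf T}B_i\Big\|^{1/2}.
$$
The last two factors are norms of splittings of $a$ and $b$. This proves (8).

Now define *sources* and *fields* recursively.

- The family $e=(e_i)$ of coordinate vectors is a source, and $\pi(S)e$ is a field for every polynomial $\pi$.
- A $\diamond$-product $w$ of two or more fields is a source, called a *product source*. The family $\pi(S)w$ is a field whenever $\int\pi\,d\mu=0$.

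By (8), all these families have bounded $\|\cdot\|_*$. If $\int\pi\,d\mu=0$, the entries of $\pi(S)$ tend to zero uniformly. The third bound in (8) then shows that every field $a$ of order at least two satisfies
$$
\max_i\|a_i\|_*\to0. \tag{9}
$$

**Step 2: fields are asymptotically Gaussian.** For a tensor $T$, let
$$
W(T)=\sum T_{j_1\dots j_r}\,{:}x_{j_1}\cdots x_{j_r}{:}
$$
be its Wick polynomial. For a family $a$, let $W(a)$ be the vector with entries $W(a_i)$. We use three standard facts (Janson, 1997, Chapters 3 and 5).

- For every fixed $p$, $\|W(T)\|_{L^p}=O(\|T\|_F)$.
- $\mathbb E[W(T)W(T')]$ vanishes if the orders differ. Otherwise, it is the sum of the inner products of $T$ with all index permutations of $T'$.
- A product $\prod_sW(T^s)$ is the sum, over all partial pairings of indices from different factors, of $W$ applied to the contracted tensor.

Let the $T^s$ be slices of fields, taken at arbitrary nodes. Suppose that a pairing joins some, but not all, indices of a factor $T^s$ to another factor $T^t$. Contracting these two first gives Frobenius norm at most $\|T^s\|_*\|T^t\|_F$, which is $o(1)$ by (9). Each further factor multiplies this bound by $O(1)$. The remaining pairings match some factors completely in pairs and leave the others untouched. Hence, in $L^2$ and uniformly in the nodes,
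$$
\prod_sW(T^s)=\sum_{\mathcal M}\ \prod_{\{s,t\}\in\mathcal M}\mathbb E[W(T^s)W(T^t)]\ \,W\Big(\bigotimes_{s\text{ unmatched}}T^s\Big)+o(1), \tag{10}
$$
where $\mathcal M$ ranges over the partial matchings of the factors.

These are the relations that define Wick products of Gaussian variables. Up to uniform $o(1)$ errors, we obtain the following.

1. Taking expectations, the variables $W(T^s)$ have Gaussian mixed moments.
2. By induction on the number of factors, $W(\bigotimes_sT^s)$ is the Wick product of the $W(T^s)$, formed with their covariances.
3. By the first two statements, for product sources $w,w'$, the covariance $\mathbb E[W(w_i)W(w'_j)]$ is the sum, over bijections between their factors, of the products of the factor covariances.

**Step 3: sources are white.** We claim that for any two sources there is a constant $\gamma$ with
$$
\mathbb E[W(w)W(w')^{\sf T}]\approx\gamma I. \tag{11}
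$$
This is clear if the orders differ or both equal one. Otherwise, use induction on the order.

A factor $a$ of $w$ and a factor $a'$ of $w'$ arise from sources of smaller order through polynomials $\pi,\pi'$. So their covariance matrix is $\approx\gamma'\pi(S)\pi'(S)$ for some $\gamma'$. By Definition 3, outside a set of $o(n)$ rows $i$ we have, uniformly in $j$,
$$
\mathbb E[W(a_i)W(a'_j)]=\delta_{ij}\,\gamma'\!\int\pi\pi'\,d\mu+o(1). \tag{12}
$$
By statement 3, each such row of the matrix in (11) has diagonal entry $\gamma+o(1)$, for a common constant $\gamma$. Its off-diagonal part $v$ satisfies $\|v\|_\infty=o(1)$.

The tensor $w_i$ is a tensor product of two tensors of bounded Frobenius norm. Therefore, by (8),
$$
|v|^2=\mathbb E\Big[W(w_i)\,W\Big(\sum_jv_jw'_j\Big)\Big]\le C\Big\|\sum_jv_jw'_j\Big\|_*\le C\|v\|_\infty=o(1).
$$
The $o(n)$ exceptional rows have bounded norm, since the whole matrix has operator norm $O(\|w\|_*\|w'\|_*)$. This proves (11).

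**Step 4: Lipschitz nonlinearities.** Call a random vector $w$ a *residual* if it is an odd, $O(1)$-Lipschitz function of $x$ with the following property. For every $\eta>0$, there is a fixed finite linear combination $\tilde w$ of vectors $W(\text{product source})$ such that $\limsup_n\|w-\tilde w\|_n\le\eta$.

For finitely many residuals $w_a$, there is a matrix $\Gamma\succeq0$ such that
$$
\mathbb E[w_aw_b^{\sf T}]\approx\Gamma_{ab}I,\qquad\mathbb E[w_ax^{\sf T}]\approx0. \tag{13}
$$
Indeed, the trace norm of $\mathbb E[uv^{\sf T}]$ is at most $n\|u\|_n\|v\|_n$. Applying (11) to the approximants and letting $\eta\to0$ proves (13) with an error of $o(n)$ in trace norm. The operator norms are bounded by the Gaussian Poincaré inequality. Hence the error is $o(\sqrt n)$ in Frobenius norm.

Let $\pi_0=1,\pi_1,\dots$ be the orthonormal polynomials of $\mu$. Let $Z$ be a finite list of vectors $\pi_k(S)x$ with $k\ge0$, and $\pi_k(S)w_a$ with $k\ge1$. Let $\tilde Z$ be the same list formed with the $\tilde w_a$.

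By statement 1 and (12), the entries of $\tilde Z$ at a uniformly random node converge, with all moments, to a centered Gaussian vector $\tilde G$. Letting $\eta\to0$, those of $Z$ converge in the Wasserstein-2 distance to a centered Gaussian vector $G$. Write $G_k$ for the coordinate that corresponds to $\pi_k(S)x$. It is standard and uncorrelated with all other coordinates, and hence independent of them.

We claim that *if $\Phi$ is odd and Lipschitz and $\mathbb E[\Phi(G)G]=0$, then $\Phi(Z)$, applied nodewise, is a residual.*

Couple $G$ and $\tilde G$ to be jointly Gaussian and at $L^2$ distance $O(\eta)$. Then $\Phi(G)$ is orthogonal to every linear function of $(G,\tilde G)$. So the linear part of $\Phi(\tilde G)$ has norm $O(\eta)$, and its constant part is zero. Hence $\Phi(\tilde G)$ is within $O(\eta)$ in $L^2$ of a finite combination $\Pi(\tilde G)$ of Wick products of degree at least two.

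Convergence of moments and the Lipschitz property give $\limsup_n\|\Phi(Z)-\Pi(\tilde Z)\|_n=O(\eta)$. By statement 2, (12) and multilinearity, $\Pi(\tilde Z)$ is within $o(1)$ of a combination of vectors $W(\text{product source})$. The claim follows.

**Step 5: the network.** Let $d_\ell=\ell(K-1)$. We construct one residual for each hidden channel. Let $Z^\ell$ consist of

- the vectors $\pi_k(S)x$ for $0\le k\le d_\ell$, and
- the vectors $\pi_k(S)w_a$ for $1\le k\le d_{\ell-1}$, where $a$ ranges over the channels of the earlier hidden layers.

We show by induction that each channel $q$ of hidden layer $\ell$ has an exact representation
$$
q=p_q(S)x+\sum_ar_{qa}(S)w_a,\qquad\deg p_q\le d_\ell,\quad\deg r_{qa}\le d_{\ell-1}. \tag{14}
$$
Here $a$ ranges over layers $1,\dots,\ell$, and each $w_a$ is an odd Lipschitz nodewise function of the list of its own layer.

By the induction hypothesis, or because $q^0_1=x$, a preactivation of layer $\ell$ is a linear combination of the members of $Z^\ell$ and the earlier residuals. So it equals $U(Z^\ell)$ for an odd Lipschitz function $U$. Write
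$$
\tanh U(\cdot)=\langle c,\cdot\rangle+\Phi(\cdot),
$$
where $\langle c,G\rangle$ is the projection of $\tanh U(G)$ onto the span of $G$. By Step 4, $\Phi(Z^\ell)$ is a residual. This proves (14).

Let $p(\lambda)$ and $r(\lambda)$ collect the polynomials in (14) for the last hidden layer. Let $H(\lambda)$ be the vector of output filters. By (13), the lemma holds with
$$
P=H^{\sf T}p,\qquad Q=P^2+H^{\sf T}RH+\nu^2,\qquad R(\lambda)=r(\lambda)\Gamma r(\lambda)^{\sf T}\succeq0. \qquad∎ \tag{15}
$$

### C.8 Proof of Lemma 5

The channels are Lipschitz in $h$ in the norm $\|\cdot\|_n$, uniformly in $n$. So $p$ and $R$ are continuous in the taps, which justifies the uses of Fubini's theorem below.

*The hidden layers.* We first show by induction that, for almost all hidden taps, $\deg p_q=d_\ell$ for every channel $q$ of layer $\ell$.

The variable $G_{d_\ell}$ does not enter the earlier residuals. It enters $U(G)$ only through a term $\beta G_{d_\ell}$, and the remaining terms are independent of it. Given the earlier layers, the induction hypothesis shows that $\beta$ is a nonzero linear form in the highest taps of layer $\ell$. So $\beta\ne0$ almost everywhere. By Gaussian integration by parts, the coefficient of $\pi_{d_\ell}$ in $p_q$ is
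$$
\beta\,\mathbb E\tanh'U(G)\ne0 .
$$

Fix such hidden taps. The polynomial $\operatorname{tr}R$ is not zero. Otherwise, (13) would give $\|q-p_q(S)x\|_n\to0$, although $q$ has bounded entries and the entries of $p_q(S)x$ tend to a nondegenerate Gaussian. Also,
$$
\deg\operatorname{tr}R\le2d_{L-2}<2d_{L-1}=\deg|p|^2 .
$$
Hence
$$
\operatorname{tr}R-t|p|^2\ \text{ is a nonzero polynomial for every }t\in\mathbb R. \tag{16}
$$

*The output layer.* Fix $\lambda$ with $p(\lambda)\ne0$; this excludes finitely many points. For $\lambda'\ne\lambda$, the linear map $H\mapsto(u,u')=(H(\lambda),H(\lambda'))$ is onto, because $K\ge2$. By (15), the pair $(P,Q)$ takes the same value at $\lambda$ and $\lambda'$ exactly when
$$
u^{\sf T}p(\lambda)=u'^{\sf T}p(\lambda'),\qquad u^{\sf T}R(\lambda)u=u'^{\sf T}R(\lambda')u'. \tag{17}
$$
The first equation defines a hyperplane. The two together define a set of codimension at least two, unless the second holds on the whole hyperplane.

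Suppose that it does. Taking $u'=0$ and $u\perp p(\lambda)$ shows that $R(\lambda)=t\,p(\lambda)p(\lambda)^{\sf T}$, with $t$ determined by $\lambda$. Letting $u'$ vary then gives $R(\lambda')=t\,p(\lambda')p(\lambda')^{\sf T}$. By (16), this happens for only finitely many $\lambda'$. Each of them contributes one hyperplane of output taps.

For the other $\lambda'$, the pairs $(\lambda',H)$ satisfying (17) form a semialgebraic set whose fibers over $\lambda'$ have codimension at least two. Its projection to the space of output taps has codimension at least one, and so is null.

Thus, for this $\lambda$, almost no $H$ admits a solution $\lambda'\ne\lambda$. Since $\mu$ is atomless, Fubini's theorem finishes the proof. ∎

### C.9 Proofs of Theorem 3 and Corollary 1

*Theorem 3.* Map each value of $(P,Q)$ to its smallest preimage in $[-1,1]$. This map is bounded and Borel. By Lemma 5, it inverts $(P,Q)$ at $\mu$-almost every point. Polynomials are dense in $L^2$ of a compactly supported measure. So there is a polynomial $\chi$ with
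$$
\lim_n\tfrac1n\|\chi(P(S),Q(S))-S\|_F^2=\int\big(\chi(P(\lambda),Q(\lambda))-\lambda\big)^2d\mu\le\varepsilon/4 .
$$

Since $\mathbb E|x|^4+\mathbb E|y|^4\le Cn^2$, both sample covariances have expected squared Frobenius error at most $Cn^2/M$. The map $[\cdot]_b$ is a Frobenius projection onto a convex set. By Lemma 4, the clipped estimates are therefore within expected squared distance $Cn/\alpha+o(n)$ of $P(S)$ and $Q(S)$.

A fixed polynomial is Lipschitz in the Frobenius norm on matrices of bounded operator norm, uniformly in $n$. The final clipping in (4) cannot increase the distance to $S$. Taking $\alpha$ large proves the first claim.

The same Lipschitz property gives, for univariate $\chi$,
$$
\tfrac1n\|\chi(C_{XY})-S\|_F^2\to\int\big(\chi(P(\lambda))-\lambda\big)^2d\mu .
$$
By density, the infimum over $\chi$ is $\mathbb E\operatorname{Var}(\lambda\mid P(\lambda))$. ∎

*Corollary 1.* In the setting of Theorem 2, if the grid is fine enough, one candidate graph equals $S$ with probability at least $1-1/n$. The network is Lipschitz in $h$ by Lemma 6.

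In the diffuse setting, every intermediate signal $u$ of the target is odd and Lipschitz, so $\|\mathbb Euu^{\sf T}\|\le C$. Use the identity $S'u'-Su=S'(u'-u)+(S'-S)u$ at each multiplication. For $\|S'\|\le1$, this gives
$$
\|f_{S',h'}-f_{S,h}\|_n\le C\big(|h'-h|+\|S'-S\|_F/\sqrt n\big).
$$
Apply Theorem 3 with a smaller $\varepsilon$, round the coefficients of $\chi$ to the grid, and use Markov's inequality.

In both settings, with probability at least $0.95$, some candidate has risk at most $\varepsilon/2$. The number of candidates does not depend on $n$. For each of them, the loss $\frac1n|\hat f(x)-y|^2$ has mean $\mathcal R(\hat f)+\nu^2$ and bounded variance. By Chebyshev's inequality, a constant number of fresh samples estimates all these means within $\varepsilon/4$ with probability at least $0.95$. ∎

### C.10 Proof of Theorem 4

We draw $S$ at random, independently of $h$. In part (b), we use concentration on $SO(n)$: a $1$-Lipschitz function deviates from its mean by more than $t$ with probability at most $2e^{-cnt^2}$ (Meckes, 2019, Theorem 5.17). Applied to the entries of $S^k$, this shows that the sequence is almost surely diffuse.

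**Arbitrary learners.** Given $h$, the mutual information between $S$ and the sample is at most $M\,\mathbb E|f|^2/(2\nu^2)\le CnM$. Suppose that every fixed predictor meets some success criterion with probability at most $\beta$ over $S$. By Fano's inequality, a learner meets it with probability at most
$$
\frac{CnM+\log2}{\log(1/\beta)}. \tag{18}
$$
For a predictor $\hat f$, put $A=\mathbb E_x[\hat f(x)x^{\sf T}]$. Bessel's inequality gives $\|A-\mathsf C\|_F^2\le n\mathcal R(\hat f)$.

For (a), let $S$ be a uniform perfect matching, ignoring one isolated node if $n$ is odd. The off-diagonal part of $\mathsf C$ is $\gamma(h)S$. By Lemma 2, $|\gamma(h)|\ge c$ with probability at least $1/2$.

If $\mathcal R\le\gamma^2/16$, then in at least $3n/4$ rows the off-diagonal entry of $A$ of largest modulus identifies the partner. The matching then shares at least $3n/8$ edges with a set of at most $n$ pairs determined by $A$. Thus $\beta\le2^n(n/5)^{-3n/8}$, and (18) forces $M\ge c\log n$.

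For (b), constants may depend on $h$ and $\mu$. For almost every $h$, the polynomial $P$ is nonconstant, by Section C.8. For fixed $A$, the map $O\mapsto\|P(S)-A\|_F$ is $C$-Lipschitz. Its mean square is at least $n(\operatorname{Var}_\mu P-o(1))$, because $\mathbb EP(S)$ is a multiple of $I$. By concentration, the criterion $\|P(S)-A\|_F^2\le cn$ has $\beta\le e^{-cn^2}$. Combining (18) with $\mathsf C\approx P(S)$ proves the claim.

**Label-free kernels.** The function $\hat f_i$ lies in a subspace of $L^2$ of dimension at most $nM$, which is independent of $S$. Let $\Pi$ be the projection onto it. For any unit vector $\psi=\psi_S$ in $L^2$,
$$
\|\hat f_i-f_i\|_{L^2}\ge|\langle f_i,\psi\rangle|-\|f_i\|_{L^2}\|\Pi\psi\|_{L^2}. \tag{19}
$$
In both settings, $\|f_i\|_{L^2}\le C$. If $S'$ is an independent copy of $S$, the Cauchy–Schwarz inequality for Hilbert–Schmidt operators gives
$$
\mathbb E\|\Pi\psi_S\|_{L^2}^2\le\big(nM\;\mathbb E\langle\psi_S,\psi_{S'}\rangle^2\big)^{1/2}. \tag{20}
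$$

For (a), fix an odd $k\ge3$. Split the nodes at random into blocks of size $k$, leaving fewer than $k$ nodes isolated. Let $S$ average within each block. For a node $i$ in a block, let $\psi$ be the product of the inputs in that block and let $\bar x$ be their mean. Conditionally on $i$ lying in a block,
$$
\mathbb E\langle\psi_S,\psi_{S'}\rangle^2=\binom{n-1}{k-1}^{-1}.
$$

We next bound the regular function $\gamma(h)=\langle f_i,\psi\rangle$ from below. Put $G(t)=t^{-k}\,\mathbb E[\psi\tanh(t\bar x)]$. Since $\psi$ is orthogonal to polynomials of degree below $k$, this function is holomorphic on the closed unit disc. It is bounded there by $2$, by the maximum principle. By (5),
$$
|G(0)|=|\tanh^{(k)}(0)|/k^k\ge e^{-Ck}.
$$
Cartan's estimate gives a real $t\in[c,B]$ with $|G(t)|\ge e^{-Ck}$.

Take $H^1_{11}(\lambda)=t\lambda$, take $H^\ell_{11}=t'$ for $\ell\ge2$, and let all other filters vanish. Then
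$$
\gamma=(t')^{L-1}t^kG(t)+O\big((t')^{L+1}\big).
$$
Choosing $t'=e^{-C'k}$ with $C'$ large gives $|\gamma|\ge e^{-Ck}$ at this tap vector. By Lemma 7, $|\gamma(h)|\ge e^{-Ck}$ with probability at least $1/2$, for a larger $C$ that is independent of $k$.

If $M\le n^{k-3}$, then (19) and (20) give $\liminf_n\mathbb E\mathcal R\ge e^{-2Ck}/2$. Choosing the largest odd $k$ for which this exceeds $\varepsilon$ proves (a).

For (b), let $d=d_{L-1}$, and let $\mathrm{he}_k$ be the normalized Hermite polynomials. By Section C.7, at a uniformly random node the pair $(f_i,(\pi_d(S)x)_i)$ converges in the Wasserstein-2 distance to a pair $(Y,G_d)$. Put $\gamma_k=\mathbb E[Y\,\mathrm{he}_k(G_d)]$. This is a linear form in the output taps.

Fix generic hidden taps and a channel $\tanh U(G)$ of the last hidden layer. The function $\mathbb E[\tanh U(G)\mid G_d]$ is bounded, and by Section C.8 it is nonconstant. It therefore has infinitely many nonzero Hermite coefficients. Its $k$-th coefficient multiplies the constant tap of that channel in $\gamma_k$. So, for almost every $h$, $\gamma_k\ne0$ for infinitely many $k$.

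Let $v_i$ be row $i$ of $\pi_d(S)$, with its diagonal entry set to zero and then normalized. It differs from the original row by $o(1)$, and it is uniform on the unit sphere of $e_i^\perp$. Take $\psi=\mathrm{he}_k(\langle v_i,x\rangle)$. Its fourth moment is bounded, so the average of $\langle f_i,\psi\rangle$ over the nodes tends to $\gamma_k$. Moreover,
$$
\mathbb E\langle\psi_S,\psi_{S'}\rangle^2=\mathbb E\langle v_i,v_i'\rangle^{2k}=O(n^{-k}).
$$
By (19) and (20), $M\le n^{k-2}$ implies $\liminf_n\mathbb E\mathcal R\ge\gamma_k^2$. Since $\gamma_k\ne0$ for arbitrarily large $k$, this proves (b). ∎
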